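\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A short proof of uniform concentration for\\ polynomial approximation of noisy functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on $[-1,1]$ that is observed with noise at $N+1$ Chebyshev points can be approximated by interpolating the data and truncating the Chebyshev expansion at degree $n$. For a fixed degree and independent, centered subgaussian noise, Matsuda and Nakatsukasa proved a high-probability bound on the infinity-norm error of this approximant. Their proof passes through a weighted least-squares problem, a union bound on a second grid, and the logarithmic estimate for the Lebesgue constant. We give a short, self-contained proof that needs none of these. Its main step is to apply the Cauchy--Schwarz inequality to the Chebyshev coefficients of the powers of a polynomial. The resulting bound implies theirs, with the same failure probability, and shows that their factor $\frac2\pi\log(n+1)+1$ can be deleted. The argument also applies to independent, centered subexponential noise.
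\end{abstract}

\section{Introduction}

Interpolation at the Chebyshev points $x_i=\cos(i\pi/N)$, $i=0,1,\dots,N$, is a standard way to approximate a function $f$ on $[-1,1]$ by a polynomial~\cite{trefethen}. If the available values are
\begin{equation}\label{eq:data}
y_i=f(x_i)+\epsilon_i
\end{equation}
with random errors $\epsilon_i$, however, the interpolant reproduces the errors along with the function. The algorithm NoisyChebtrunc of Matsuda and Nakatsukasa~\cite{mn} therefore keeps only the terms of degree at most $n$ in the Chebyshev expansion of the interpolant. We call the result $p_n$.

Suppose that the $\epsilon_i$ are independent, centered\footnote{Mean zero is part of the noise model of~\cite{mn} and is used in its proofs. It cannot be dropped, since a common mean is indistinguishable from a constant added to $f$.} and subgaussian with parameter $\sigma>0$, that is,
\begin{equation}\label{eq:subg}
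\E[\exp(\lambda\epsilon_i)]\le\exp(\sigma^2\lambda^2/2)\qquad\text{for all }\lambda\in\mathbb{R}.
\end{equation}
Let $r_n$ be the error of a best uniform approximation to $f$ of degree at most $n$, and put $\Lambda_n=\frac2\pi\log(n+1)+1$. The main theorem of Matsuda and Nakatsukasa~\cite[Thm.~4.3]{mn} states that, for fixed $n$ and every $t>0$,
\begin{equation}\label{eq:mn}
\Prob\left[\|p_n-f\|_\infty>\Lambda_n\sqrt{n+1}\left(\frac{2t\sigma}{\sqrt N}+\sqrt8\,\|r_n\|_\infty\right)+\|r_n\|_\infty\right]\le2(n+1)e^{-t^2/2}.
\end{equation}
Their proof identifies $p_n$ with the solution of a weighted least-squares problem, and obtains a pointwise tail bound from the norms of the matrices involved. It then takes a union bound over a second grid of $n+1$ Chebyshev points. To pass from this grid to the interval, it invokes the theorem that the Lebesgue constant of the grid is at most $\Lambda_n$~\cite[Ch.~15]{trefethen}. The later work~\cite{nz} on heteroskedastic noise builds on the bounds of~\cite{mn}.

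In this paper we prove \eqref{eq:mn} directly, under the same assumptions and with $\Lambda_n$ replaced by $1$ (Theorem~\ref{thm:main}). A single Cauchy--Schwarz inequality for Chebyshev coefficients does three jobs: it bounds the bias, it bounds the pointwise effect of the noise, and it turns the pointwise bound into a uniform one. The least-squares problem, the second grid and the Lebesgue constant all drop out, and no other theorem of approximation theory is quoted in their place. What we retain from~\cite{mn} is the decomposition of the error, the use of discrete orthogonality, and the view of $p_n(x)$ as a weighted sum of the data.

The ideas behind the proof are classical, and come from two subjects.
\begin{itemize}
\item In approximation theory, bounds for the maximum of a polynomial in terms of its $L_p$ norm are known as Nikolskii inequalities. Deducing them from the case $p=2$ by taking powers is a well-known device; see~\cite[Ch.~4]{timan}, and~\cite{barvinok} for a general form. The estimate in Lemma~\ref{lem:stable} below is of the kind used by Sloan for hyperinterpolation~\cite{sloan}.

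\item In probability, controlling the maximum of a random polynomial by the integral of its exponential goes back to Salem and Zygmund~\cite{sz}; see also~\cite[Ch.~6]{kahane}, and~\cite{bm} for subexponential coefficients. That argument uses Bernstein's inequality for the derivative to find an interval on which the polynomial is large. Closest to our approach is that of Ling, Geng, Li and Wang~\cite[Thm.~3.1]{lglw}. They use a Nikolskii inequality with one exponent of order $\log n$ to bound the expected maximum of a Gaussian trigonometric polynomial, up to an unspecified constant. We sum over all even exponents instead (Lemma~\ref{lem:cosh}). This avoids estimating moments or choosing an exponent, and gives exactly the probability in \eqref{eq:mn}.
\end{itemize}

{\it Notation}. The integers $N\ge1$ and $0\le n\le N$ are fixed. In particular, as in the theorems of~\cite{mn}, the degree $n$ does not depend on the data. The function $f:[-1,1]\to\mathbb{R}$ is bounded, and $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]$. We write $r_n=f-p_n^*$, where $p_n^*$ is a best approximation of degree at most $n$. All polynomials are real, and the Chebyshev polynomials are defined by $T_j(\cos\theta)=\cos j\theta$. Boldface letters denote vectors in $\mathbb{R}^{N+1}$, such as $\vct\epsilon=[\epsilon_0,\dots,\epsilon_N]^T$ and $\vct r_n=[r_n(x_0),\dots,r_n(x_N)]^T$. The symbol $\E$ denotes expectation over the noise, whereas
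\[
\avg{g}=\frac1\pi\int_0^\pi g(\cos\theta)\,d\theta
\]
is an average over the interval.

\subsection{Motivation and illustration}

Let $q=\sum_{j=0}^ma_jT_j$. The bound $|T_j|\le1$, Cauchy--Schwarz, and the orthogonality of the cosines on $[0,\pi]$ give
\begin{equation}\label{eq:cs}
\|q\|_\infty^2\le\bigg(\sum_{j=0}^m|a_j|\bigg)^2\le(2m+1)\bigg(a_0^2+\frac12\sum_{j=1}^ma_j^2\bigg)=(2m+1)\avg{q^2}.
\end{equation}
This inequality trades a maximum for an average, which has the advantage of commuting with $\E$. The price seems high: at the degree $m=76$ of the opening example in~\cite{mn}, the factor between $\|q\|_\infty$ and $\avg{q^2}^{1/2}$ is $\sqrt{153}\approx12.4$. But $q^5$ is also a polynomial, and applying \eqref{eq:cs} to it bounds $\|q\|_\infty$ by $\avg{q^{10}}^{1/10}$ times only $761^{1/10}\approx1.94$. In Section~\ref{sec:conc} we use all the powers of $q$ at once.

\section{The algorithm and its stability}

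For $\vct v\in\mathbb{R}^{N+1}$, let $\sum_{j=0}^Nc_jT_j$ be the polynomial that takes the value $v_i$ at each $x_i$, and define
\[
L\vct v=\sum_{j=0}^nc_jT_j.
\]
The output of NoisyChebtrunc at degree $n$ is $p_n=L\vct y$. Since $L$ is linear, we can write $(L\vct v)(x)=\vct s(x)^T\vct v$ for a deterministic vector $\vct s(x)$.

\begin{lemma}\label{lem:stable}
For every $\vct v\in\mathbb{R}^{N+1}$ and $x\in[-1,1]$,
\[
\|L\vct v\|_\infty\le\sqrt{2n+1}\,\max_i|v_i|,\qquad\|\vct s(x)\|_2^2\le\frac{2n+1}{N}.
\]
\end{lemma}

\begin{proof}
At the $2N$ angles $\theta_i=i\pi/N$, $-N<i\le N$, we have $v_{|i|}=\sum_{j=0}^Nc_j\cos j\theta_i$. For an integer $\ell$, summing a geometric series shows that the mean of $\cos\ell\theta_i$ over these angles is $1$ if $2N$ divides $\ell$, and $0$ otherwise. Using $2\cos j\theta\cos k\theta=\cos(j-k)\theta+\cos(j+k)\theta$, we get
\[
\frac1{2N}\sum_{-N<i\le N}v_{|i|}^2=c_0^2+\frac12\sum_{j=1}^{N-1}c_j^2+c_N^2\ge\avg{(L\vct v)^2}.
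\]
The left-hand side is at most $\max_iv_i^2$, so \eqref{eq:cs} gives the first claim. It is also at most $\|\vct v\|_2^2/N$, so \eqref{eq:cs} gives $(\vct s(x)^T\vct v)^2\le(2n+1)\|\vct v\|_2^2/N$. Taking $\vct v=\vct s(x)$ proves the second claim.
\end{proof}

Neither interpolation nor truncation changes a polynomial of degree at most $n$. Hence $p_n=p_n^*+L\vct r_n+L\vct\epsilon$ by \eqref{eq:data}, and Lemma~\ref{lem:stable} yields
\begin{equation}\label{eq:split}
\|p_n-f\|_\infty\le\|L\vct\epsilon\|_\infty+(\sqrt{2n+1}+1)\|r_n\|_\infty.
\end{equation}

\section{From pointwise to uniform concentration}\label{sec:conc}

It remains to bound $\|L\vct\epsilon\|_\infty$. The next lemma takes the place of both the union bound and the Lebesgue constant.

\begin{lemma}\label{lem:cosh}
Every polynomial $q$ of degree at most $n$ satisfies
\[
\cosh(\|q\|_\infty)\le(n+1)\avg{\cosh(\sqrt2\,q)}.
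\]
\end{lemma}

\begin{proof}
For each integer $k\ge0$, apply \eqref{eq:cs} to $q^k$, which has degree at most $kn$. Since $2k\le2^k$,
\[
\|q\|_\infty^{2k}\le(2kn+1)\avg{q^{2k}}\le(n+1)\avg{(\sqrt2\,q)^{2k}}.
\]
Divide by $(2k)!$ and sum over $k$.
\end{proof}

\subsection{Subgaussian noise}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $0\le n\le N$, and let the $\epsilon_i$ be independent and satisfy \eqref{eq:subg}. Then for every $t>0$,
\[
\Prob\left[\|p_n-f\|_\infty>t\sigma\sqrt{\frac{4n+2}{N}}+(\sqrt{2n+1}+1)\|r_n\|_\infty\right]\le2(n+1)e^{-t^2/2}.
\]
In particular \eqref{eq:mn} holds, even with $\Lambda_n$ replaced by $1$.
\end{theorem}

\begin{proof}
Put $q=L\vct\epsilon$ and $\tau=\sigma\sqrt{(4n+2)/N}$. For $x\in[-1,1]$ and $\lambda\in\mathbb{R}$, independence, \eqref{eq:subg} and Lemma~\ref{lem:stable} give
\[
\E\big[e^{\pm\sqrt2\lambda q(x)}\big]=\prod_{i=0}^N\E\big[e^{\pm\sqrt2\lambda s_i(x)\epsilon_i}\big]\le e^{\lambda^2\sigma^2\|\vct s(x)\|_2^2}\le e^{\lambda^2\tau^2/2}.
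\]
Apply Lemma~\ref{lem:cosh} to $\lambda q$ and take expectations. The integrand is positive, so we may exchange $\E$ with the average:
\[
\E[\cosh(\lambda\|q\|_\infty)]\le(n+1)\big\langle\E[\cosh(\sqrt2\lambda q)]\big\rangle\le(n+1)e^{\lambda^2\tau^2/2}.
\]
With $\lambda=t/\tau$, Markov's inequality gives
\[
\Prob[\|q\|_\infty>t\tau]\le\frac{(n+1)e^{t^2/2}}{\cosh(t^2)}\le2(n+1)e^{-t^2/2}.
\]
The stated bound now follows from \eqref{eq:split}. The last assertion holds because $\sqrt{4n+2}\le2\sqrt{n+1}$, $\sqrt{2n+1}\le\sqrt{8(n+1)}$ and $1\le\Lambda_n$.
\end{proof}

\subsection{Subexponential noise}

The proof of \eqref{eq:mn} is complete. Since Lemma~\ref{lem:cosh} is deterministic, it can also be used when the noise only satisfies, for some $\nu,\alpha>0$,
\begin{equation}\label{eq:sube}
\E[\exp(\lambda\epsilon_i)]\le\exp(\nu^2\lambda^2/2)\qquad\text{for }|\lambda|<1/\alpha.
\end{equation}
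Define
\[
a=\max_{x\in[-1,1]}\|\vct s(x)\|_2,\qquad b=\max_{x\in[-1,1]}\max_i|s_i(x)|,\qquad\beta=2\sqrt{\frac{n+1}{N}}.
\]
The entries of $\vct s(x)$ sum to $1$, because $L$ reproduces constants. Together with Lemma~\ref{lem:stable}, this shows that $0<b\le a\le\beta$. Let $\kappa_0=1$ and $\kappa_n=\sqrt2$ for $n\ge1$.

\begin{theorem}\label{thm:sube}
Fix $0\le n\le N$, let the $\epsilon_i$ be independent and satisfy \eqref{eq:sube}, and put $t_*=a^2/(b\beta)$. Then
\begin{align*}
&\Prob\left[\|p_n-f\|_\infty>\kappa_nt\beta\frac{\nu^2}{\alpha}+(\sqrt{2n+1}+1)\|r_n\|_\infty\right]\\
&\qquad\le
\begin{cases}
2(n+1)\exp\big(-\nu^2t^2/(2\alpha^2)\big),&0\le t\le t_*,\\[2pt]
2(n+1)\exp\big(-\nu^2t/(2\alpha^2)\big),&t>t_*.
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
Put $q=L\vct\epsilon$ and $u=t\beta\nu^2/\alpha$. By Fatou's lemma, \eqref{eq:sube} also holds for $|\lambda|=1/\alpha$. Independence therefore gives $\E[e^{\pm\lambda q(x)}]\le e^{\lambda^2\nu^2a^2/2}$ for $0\le\lambda\le1/(\alpha b)$. Moreover $\cosh(\lambda\|q\|_\infty/\kappa_n)\le(n+1)\avg{\cosh(\lambda q)}$, by Lemma~\ref{lem:cosh} if $n\ge1$ and because $q$ is constant if $n=0$. Taking expectations and using Markov's inequality, we obtain for these $\lambda$
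\[
\Prob[\|q\|_\infty>\kappa_nu]\le2(n+1)\exp\left(\lambda^2\nu^2a^2/2-\lambda u\right).
\]
Choose $\lambda=\min\{u/(\nu a)^2,\,1/(\alpha b)\}$, so that the exponent is at most $-\lambda u/2$. If $t\le t_*$, then $\lambda u=u^2/(\nu a)^2\ge\nu^2t^2/\alpha^2$. If $t>t_*$, then $\lambda u=u/(\alpha b)\ge\nu^2t/\alpha^2$. Now use \eqref{eq:split}.
\end{proof}

Since $\Lambda_1>1.44>\sqrt2$, we have $\kappa_n\le\Lambda_n$ for all $n$. Theorem~\ref{thm:sube} thus gives the two bounds of the companion result~\cite[Thm.~4.4]{mn}, subject to one point of interpretation. The transition value there is $\|\vct s(x)\|_2^2/(\beta\max_i|s_i(x)|)$, with the point $x$ left unspecified. Our $t_*$ is the value of this expression at a suitable $x$. Indeed, the expression is continuous in $x$, at least $t_*$ where $a$ is attained, and at most $t_*$ where $b$ is attained.

\section{Discussion}

For $0<\delta<1$ and under the assumptions of Theorem~\ref{thm:main}, we have with probability at least $1-\delta$
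\[
\|p_n-f\|_\infty\le2\sigma\sqrt{\frac{2n+1}{N}\log\frac{2(n+1)}{\delta}}+(\sqrt{2n+1}+1)\|r_n\|_\infty.
\]
At a fixed confidence level, the noise term is of order $\sigma\sqrt{n/N}\,(\log n)^{1/2}$, compared with $\sigma\sqrt{n/N}\,(\log n)^{3/2}$ from \eqref{eq:mn}. The remaining logarithm cannot be removed throughout the range $n\le N$. For $n=N$ the error is at least $\max_i|\epsilon_i|$, which is of order $\sigma\sqrt{\log N}$ for independent $\mathcal N(0,\sigma^2)$ noise. We have not tried to optimize the coefficient of $\|r_n\|_\infty$.

In practice NoisyChebtrunc chooses $n$ from the data by Mallows' $C_p$. The analysis of that choice is posed as an open problem in~\cite{mn}, and the present paper does not address it.

\end{document}
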